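# Analysis versus synthesis in $\ell^1$ priors: a short proof by sign patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Elad, Milanfar and Rubinstein showed that every $\ell^1$ analysis prior with an operator of full column rank is equivalent to an $\ell^1$ synthesis prior, and that the converse fails. Their argument rests on the geometry of high-dimensional polytopes. We give a short, self-contained proof of both statements, which uses only the triangle inequality in $\ell^1$ and its equality case. For the first statement, one arbitrary normalized signal from each sign pattern of the analysis operator already forms an equivalent dictionary. For the second, in every dimension $N\geqslant3$, the standard basis together with one constant atom matches no nonzero analysis operator. We also show that this example separates the two approaches in denoising alone, even if the analysis parameter is tuned to each input.

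## 1. Introduction

Consider the task of estimating a signal $X\in\mathbb R^N$ from a noisy observation $Y\in\mathbb R^M$ of $\mathbf T\{X\}$, where $\mathbf T$ is a known operator, not necessarily linear. A maximum *a posteriori* (MAP) estimator balances agreement with $Y$ against a penalty expressing prior knowledge of $X$. Two kinds of $\ell^1$ penalty are in wide use, and this paper concerns the relation between them.

### 1.1. The two MAP approaches

*MAP-analysis* penalizes the responses of the signal to the rows of an $L\times N$ operator $\mathbf\Omega$. *MAP-synthesis* penalizes the coefficients used to build the signal from the columns, or atoms, of a finite dictionary $\mathbf D$. For $\lambda>0$, the two sets of solutions are

$$\operatorname*{Argmin}_X\ \|Y-\mathbf T\{X\}\|_2^2+\lambda\|\mathbf\Omega X\|_1, \tag{1}$$

$$\mathbf D\cdot\operatorname*{Argmin}_\gamma\ \|Y-\mathbf T\{\mathbf D\gamma\}\|_2^2+\lambda\|\gamma\|_1. \tag{2}$$

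Each problem also has a *constrained form*, in which the $\ell^1$ term is minimized subject to the residual having Euclidean norm at most $a$. We call $\mathbf\Omega$ and $\mathbf D$ *equivalent* if the two sets of solutions agree for every $\mathbf T$, $Y$ and parameter value. Our results hold whichever form is used in this definition.

The central result of Elad, Milanfar and Rubinstein [1, theorem 4] is that every $\mathbf\Omega$ of rank $N$ has an equivalent dictionary, while some dictionaries have no equivalent analysis operator.

### 1.2. Earlier proofs

The argument in [1] compares the *defining polytopes*

$$\Psi_{\mathbf\Omega}=\{X:\|\mathbf\Omega X\|_1\leqslant1\},\qquad \Phi_{\mathbf D}=\{\mathbf D\gamma:\|\gamma\|_1\leqslant1\}.$$

It classifies the faces of $\Psi_{\mathbf\Omega}$ and takes its vertices as atoms. The failure of the converse is attributed to the regular arrangement of these faces, without an explicit counterexample. Ortelli and van de Geer [2] follow the same route and extend the construction to rank-deficient operators. Unser and Ducotterd [3] study synthesis forms of general polyhedral norms, again through the theory of polytopes.

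The existence of a dictionary can be deduced quickly from Minkowski's theorem that a bounded polyhedron is the convex hull of finitely many points (see [4], and [5] for a short proof of the conic version). That theorem, however, contains the whole difficulty. The shortest self-contained route we know is Rockafellar's decomposition of a vector in a subspace into vectors of minimal support, without cancellation [6]. In the concise treatment of Müller and Regensburger [7, lemma 2, theorem 3 and proposition 4], it has three steps:

1. Find a vector of minimal support whose signs agree with those of the given vector.
2. Subtract a multiple of it, and apply induction to the remainder.
3. Show that there are only finitely many vectors of minimal support, up to scale.

For the converse, it is classical that $\ell^\infty$ in three dimensions is not isometric to a subspace of $\ell^1$. This follows from the central symmetry of the faces of a zonotope [8], or from Hlawka's quadrilateral inequality (see [9] for such inequalities). These arguments distinguish two norms, and a further step is needed to distinguish the resulting estimators.

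### 1.3. This paper's contribution

Our main observation is that steps 1 and 3 can be dropped. The subtraction works with *any* signal having the right signs, and there are only finitely many sign patterns. The proof therefore needs no vertices, minimal supports, dimension counts or separation theorems.

For the converse, we test the two estimators on a single scalar measurement, and read off a contradiction from the signs of one row of $\mathbf\Omega$. Both directions then come from the same fact.

The subtraction step is that of [6, 7], and picking an arbitrary point in each cell is familiar from barycentric subdivision. For $N=3$ our counterexample is the classical one in different coordinates, since its defining polytope is a linear image of the cube. What we contribute is the shortened argument, and its application directly to the estimators.

Section 2 contains the entire proof. Section 3 gives three complements, on which the proof does not depend, and section 4 concludes.

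## 2. MAP-synthesis is strictly more general than MAP-analysis

**Theorem 1** (generality of $\ell^1$ MAP-synthesis [1]).

(i) *For every $L\times N$ operator $\mathbf\Omega$ of rank $N$, there is a finite dictionary $\mathbf D$ such that*

$$\|\mathbf\Omega X\|_1=\min\{\|\gamma\|_1:\mathbf D\gamma=X\}\qquad\text{for all }X\in\mathbb R^N. \tag{3}$$

*In particular, $\Psi_{\mathbf\Omega}=\Phi_{\mathbf D}$, and $\mathbf D$ is equivalent to $\mathbf\Omega$.*

(ii) *Let $N\geqslant3$. The dictionary consisting of the standard basis $d_1,\dots,d_N$ and the atom $d_0=-(d_1+\dots+d_N)$ is not equivalent to any nonzero $\mathbf\Omega$, whatever its number of rows.*

We use the equality case of the triangle inequality, which is checked one coordinate at a time:

$$\|p+q\|_1=\|p\|_1+\|q\|_1\iff p_rq_r\geqslant0\ \text{ for all }r. \tag{4}$$

### 2.1. From analysis to synthesis

**Proof of (i).** Call $\operatorname{sign}(\mathbf\Omega X)\in\{-1,0,1\}^L$ the *pattern* of $X$. For each nonzero pattern that occurs, pick any signal $d$ with that pattern, scaled so that $\|\mathbf\Omega d\|_1=1$. Let these signals be the columns of $\mathbf D$. The triangle inequality gives $\|\mathbf\Omega\mathbf D\gamma\|_1\leqslant\|\gamma\|_1$. It remains to write each $X$ as $\mathbf D\gamma$ with $\|\gamma\|_1\leqslant\|\mathbf\Omega X\|_1$.

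We use induction on the number of nonzero entries of $\mathbf\Omega X$. If there are none, then $X=0$ and we take $\gamma=0$. Otherwise, let $d$ be the atom with the pattern of $X$, and set

$$t=\min_{r:\,(\mathbf\Omega d)_r\neq0}\frac{(\mathbf\Omega X)_r}{(\mathbf\Omega d)_r}>0,\qquad X'=X-td.$$

In passing from $\mathbf\Omega X$ to $\mathbf\Omega X'$, zero entries stay zero, no entry crosses zero, and at least one more entry vanishes. Hence $\|\mathbf\Omega X\|_1=\|\mathbf\Omega X'\|_1+t$ by (4), and the induction hypothesis applies to $X'$. Adding $t$ to the coefficient of $d$ in the representation of $X'$ gives the required $\gamma$. This proves (3).

The residual in (2) depends on $\gamma$ only through $X=\mathbf D\gamma$. Minimizing first over the representations of each $X$ therefore turns (2) into (1), and likewise for the constrained forms. $\square$

### 2.2. The converse fails

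**Proof of (ii).** Fix distinct $i,j\in\{0,\dots,N\}$. There is a vector $u$ with

$$\langle u,d_i\rangle=\langle u,d_j\rangle=1,\qquad \langle u,d_k\rangle=-\frac2{N-1}\quad(k\neq i,j). \tag{5}$$

Indeed, the values for $d_1,\dots,d_N$ are the entries of $u$, and the value for $d_0$ follows because the prescribed values sum to zero. Since $N\geqslant3$, all of them lie in $[-1,1]$, so $\langle u,\mathbf D\gamma\rangle\leqslant\|\gamma\|_1$.

Take $\mathbf T\{X\}=\langle u,X\rangle$, $Y=2$ and $\lambda=2$. With $\tau=\langle u,\mathbf D\gamma\rangle$, the cost in (2) is at least $(2-\tau)^2+2\tau\geqslant3$. In the constrained form take $a=1$, which forces $\|\gamma\|_1\geqslant\tau\geqslant1$. The signals $d_i$, $d_j$ and $(d_i+d_j)/2$ have representations with $\tau=\|\gamma\|_1=1$, so in either form all three are synthesis solutions.

If $\mathbf\Omega$ is equivalent to $\mathbf D$, they are also analysis solutions. As they have the same residual, they must have the same penalty, and so

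$$\|\mathbf\Omega d_i+\mathbf\Omega d_j\|_1=\|\mathbf\Omega d_i\|_1+\|\mathbf\Omega d_j\|_1. \tag{6}$$

This holds for all $i\neq j$. By (4), no row of $\mathbf\Omega$ is positive on one atom and negative on another. But the values of a row on the atoms sum to zero, so they all vanish. Thus $\mathbf\Omega=0$. $\square$

## 3. Consequences of the sign viewpoint

### 3.1. The size of the dictionary

Choosing the atoms arbitrarily is wasteful, and gives only the bound $3^L-1$ on their number. Restoring the minimal-support choice of [6] recovers the dictionary of [1].

**Claim 1** (the vertex dictionary). *Let $\mathbf\Omega$ have rank $N$. Then (3) holds for the dictionary containing one vertex from each antipodal pair of vertices of $\Psi_{\mathbf\Omega}$. This dictionary has at most $\binom L{N-1}$ atoms.*

The proof is given in appendix A.

### 3.2. The gap in denoising

The scalar measurement in section 2.2 was chosen for brevity. The gap is also present when $\mathbf T=\mathbf I$, and no choice of parameter removes it.

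**Claim 2** (inequivalence of the denoisers). *Let $N\geqslant3$ and $\mathbf T=\mathbf I$, and let $\mathbf D$ be as in theorem 1(ii). For every nonzero $\mathbf\Omega$, there is an input $Y$ whose unique synthesis solution at $\lambda=2$ is not an analysis solution for any $\lambda>0$ or any $a\geqslant0$. The same signal is the unique constrained synthesis solution for a suitable $a$.*

The proof is given in appendix B.

### 3.3. The smallest counterexample

The example in theorem 1(ii) has the least possible dimension when $N=3$. For each $N\geqslant3$, it also has the fewest atoms possible for a dictionary of rank $N$. Both statements follow from known facts: the square case is [1, theorem 1], and the planar case says that centrally symmetric polygons are zonotopes [8].

**Claim 3** (cases where the converse holds). *Let $\mathbf D$ have rank $N$. If $\mathbf D$ is square, or if $N\leqslant2$, then $\mathbf D$ is equivalent to an analysis operator of rank $N$.*

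A proof is included in appendix C.

## 4. Conclusions

Both halves of the theorem of Elad, Milanfar and Rubinstein follow from the fact that the $\ell^1$ norm is additive exactly when no coordinate cancels. This fact lets us split any signal into atoms at no extra cost, using one atom per sign pattern. It also prevents a nonzero analysis penalty from being additive on every pair in a spanning set that sums to zero, which a synthesis penalty can be once $N\geqslant3$.

## Appendix A. The vertex dictionary

**Proof of claim 1.** Say that a nonzero signal $d$ *conforms* to a pattern $s$ if every nonzero entry $(\mathbf\Omega d)_r$ has sign $s_r$. The induction in section 2.1 uses only that $d$ conforms to the pattern of $X$ and that $\|\mathbf\Omega d\|_1=1$. Thus (3) still holds if, for each nonzero pattern that occurs, we choose a normalized conforming $d$ for which $\mathbf\Omega d$ has the fewest nonzero entries. We then discard repeated atoms and antipodes, which does not change the minimum in (3).

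Let $R$ be the set of rows that vanish on such an atom $d$. We show that their common null space is the line through $d$. Suppose that it contains a signal $z$ not proportional to $d$. Then $\mathbf\Omega z$ is nonzero and is supported within the support of $\mathbf\Omega d$. Replacing $z$ by $-z$ if necessary, we may assume that $(\mathbf\Omega z)_r(\mathbf\Omega d)_r>0$ for some $r$. Let $t$ be the least ratio $(\mathbf\Omega d)_r/(\mathbf\Omega z)_r$ over these indices. Then $d-tz$ is nonzero and conforms to the same pattern, while $\mathbf\Omega(d-tz)$ has fewer nonzero entries than $\mathbf\Omega d$. This is a contradiction.

Each atom is therefore determined up to sign by $N-1$ independent rows of $\mathbf\Omega$, which gives the bound $\binom L{N-1}$.

Next, suppose that $d=(p+q)/2$ with $p,q\in\Psi_{\mathbf\Omega}$. Then

$$2=\|\mathbf\Omega p+\mathbf\Omega q\|_1\leqslant\|\mathbf\Omega p\|_1+\|\mathbf\Omega q\|_1\leqslant2.$$

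By (4), every row in $R$ vanishes on both $p$ and $q$. Hence $p=\alpha d$ and $q=\beta d$, with $|\alpha|,|\beta|\leqslant1$ and $\alpha+\beta=2$. It follows that $p=q=d$, so $d$ is a vertex. Conversely, $\Psi_{\mathbf\Omega}=\Phi_{\mathbf D}$ is the convex hull of the atoms and their antipodes, so it has no other vertices. $\square$

## Appendix B. Inequivalence of the denoisers

**Proof of claim 2.** Fix $i\neq j$, take $u$ as in (5), and let $Y=d_i+u$. For $X=\mathbf D\gamma$ we have

$$\|Y-X\|_2^2+2\|\gamma\|_1\ \geqslant\ \|u-(X-d_i)\|_2^2+2\langle u,X\rangle\ =\ \|u\|_2^2+2+\|X-d_i\|_2^2 .$$

The representation of $d_i$ by a single unit coefficient has cost $\|u\|_2^2+2$. Hence $d_i$ is the unique synthesis solution at $\lambda=2$. If $\|Y-X\|_2\leqslant\|u\|_2$, the same inequality gives $2\|\gamma\|_1\geqslant2+\|X-d_i\|_2^2$. So $d_i$ is also the unique constrained solution at $a=\|u\|_2$.

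Suppose that $d_i$ is an analysis solution for this input, in either form and for some parameter value. Put $m=(d_i+d_j)/2$. We show that

$$\|\mathbf\Omega m\|_1\geqslant\|\mathbf\Omega d_i\|_1. \tag{B.1}$$

If not, choose $\epsilon>0$ so that $Z=(1+\epsilon)m$ satisfies $\|\mathbf\Omega Z\|_1<\|\mathbf\Omega d_i\|_1$. For small $t>0$, the signal $X_t=d_i+t(Z-d_i)$ has a smaller penalty than $d_i$, by convexity. It also has a smaller residual, since $\langle u,Z-d_i\rangle=\epsilon$ gives

$$\|Y-X_t\|_2^2=\|u\|_2^2-2t\epsilon+t^2\|Z-d_i\|_2^2<\|u\|_2^2 .$$

This contradicts the optimality of $d_i$, and proves (B.1).

If the claim failed for $\mathbf\Omega$, then (B.1) would hold for every ordered pair $i\neq j$. Adding the inequalities for $(i,j)$ and $(j,i)$, and using the triangle inequality, gives (6). As in section 2.2, this forces $\mathbf\Omega=0$. $\square$

## Appendix C. The square and low-dimensional cases

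**Proof of claim 3.** Let $g(X)$ denote the right-hand side of (3). This is a norm with unit ball $\Phi_{\mathbf D}$, and it suffices to write it as $\|\mathbf\Omega X\|_1$. Such an $\mathbf\Omega$ automatically has rank $N$. If $\mathbf D$ is square, take $\mathbf\Omega=\mathbf D^{-1}$. If $N=1$, take the scalar $\mathbf\Omega=g(1)$.

For $N=2$, let $u_1,\dots,u_K$ be the vertices, in cyclic order, of the polygon polar to $\Phi_{\mathbf D}$, and put $u_{K+1}=u_1$. This polygon is convex and centrally symmetric, and $g(X)=\max_k\langle u_k,X\rangle$. In one circuit of its boundary, the linear function $\langle\cdot,X\rangle$ rises monotonically from $-g(X)$ to $g(X)$ and then falls monotonically back. Hence

$$\sum_{k=1}^K|\langle u_{k+1}-u_k,X\rangle|=4g(X),$$

and we take the vectors $(u_{k+1}-u_k)/4$ as the rows of $\mathbf\Omega$. $\square$

## References

[1] Elad M, Milanfar P and Rubinstein R 2007 Analysis versus synthesis in signal priors *Inverse Problems* **23** 947–68

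[2] Ortelli F and van de Geer S 2019 Synthesis and analysis in total variation regularization *Preprint* arXiv:1901.06418

[3] Unser M and Ducotterd S 2025 Universal architectures for the learning of polyhedral norms and convex regularizers *Preprint* arXiv:2503.19190

[4] Ziegler G M 1995 *Lectures on Polytopes* (New York: Springer)

[5] Kaibel V 2009 Another proof of the fact that polyhedral cones are finitely generated *Preprint* arXiv:0912.2927

[6] Rockafellar R T 1969 The elementary vectors of a subspace of $R^N$ *Combinatorial Mathematics and its Applications* ed R C Bose and T A Dowling (Chapel Hill, NC: University of North Carolina Press) pp 104–27

[7] Müller S and Regensburger G 2016 Elementary vectors and conformal sums in polyhedral geometry and their relevance for metabolic pathway analysis *Preprint* arXiv:1512.00267v2

[8] Bolker E D 1969 A class of convex bodies *Trans. Am. Math. Soc.* **145** 323–45

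[9] Witsenhausen H S 1973 Metric inequalities and the zonoid problem *Proc. Am. Math. Soc.* **40** 517–20
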